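# A SHORT PROOF OF LINEAR-TIME HEAVY-HITTERS SKETCHING WITH FAST DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Sketching Faster than Dimension Times Update Time* constructs an $\ell_2$ heavy-hitters sketch of dimension $O(\epsilon^{-2}\log d)$ that is applied in $O(d)$ time, is decoded in $\mathrm{poly}(\log d/\epsilon)$ time, and fails with probability $1/\mathrm{poly}(d)$. Its proof builds on the ExpanderSketch of Larsen, Nelson, Nguyen and Thorup. We give a short proof that assumes no result about sketching.

- For linear time, we arrange that each column of the sketch is determined by $O(\log d)$ parities of its index. The mailman algorithm then applies.
- For fast decoding, we replace ExpanderSketch's clustering algorithm by one semidefinite program, analyzed by a short exchange argument.

The proof gives fast decoding for all $\epsilon\ge d^{-1/2+c}$, with an exponent that does not depend on the failure probability.

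## 1 INTRODUCTION

A linear sketch summarizes $x\in\mathbb R^d$ by a much shorter vector $Sx$. One of the first things one asks of such a summary is to locate the large coordinates of $x$. CountSketch (Charikar et al., 2002) does this with $O(\epsilon^{-2}\log d)$ rows and high probability, but its decoder examines every coordinate. ExpanderSketch (Larsen et al., 2016) has the same size and success probability and also decodes quickly. Both spend $O(\log d)$ time per update, so feeding them an entire vector takes $O(d\log d)$ time.

A server in a distributed computation holds its whole vector, and need not process it one update at a time. Anonymous (n.d.), which we call the *source paper*, shows that $O(d)$ time then suffices. It hashes $x$ to a polynomially smaller dimension, runs ExpanderSketch there, and recovers the original indices by inverting several hash functions at once.

Checking that proof in full means checking both this reduction and ExpanderSketch, including its cluster-preserving clustering theorem. We give a direct proof from three short lemmas: a second-moment bound, a way to evaluate many hash tables together, and an exchange argument.

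## 2 PRELIMINARIES

We state the problem, our conventions, and the three textbook facts used for decoding.

**Heavy hitters.** An index $i$ is *heavy* for a nonzero $x\in\mathbb R^d$ if $|x_i|\ge\epsilon\|x\|_2$.

**Problem 2.1.** Give a random matrix $S$ and a decoder such that, for each fixed $x\neq0$, with probability at least $1-\delta$ the decoder maps $Sx$ to a set of $O(\epsilon^{-2})$ indices containing every heavy index.

**Conventions.** Logarithms are binary. We use the word RAM with $\Theta(\log d)$-bit words and unit-cost arithmetic on entries of $x$. As in the source paper, space means the size of the sketch and excludes scratch memory.

Implied constants may depend on the constants $c,p$ of Theorem 3.1. We assume $d$ is large in terms of them, since otherwise $S$ can be the identity. After padding, $d=2^n$, and we identify indices with vectors in $\mathbb F_2^n$. Our decoder is unaffected by rescaling $x$, so the analysis assumes $\|x\|_2=1$. The *mass* of a set $J$ of indices is $\sum_{j\in J}x_j^2$.

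**Medians.** Suppose $N$ independent estimates each miss an interval with probability at most $\rho$. Their median misses only if at least half of them do, which has probability at most
$$2^N\rho^{N/2}=(4\rho)^{N/2}.\tag{1}$$

**Expanders.** The Margulis–Gabber–Galil graph on a square number of vertices is $8$-regular, with spectral gap at least $8-5\sqrt2>2/3$ (Hoory et al., 2006, Theorem 8.2). Deleting its loops and writing the gap as a Poincaré inequality gives the following.

**Fact 2.2.** *For every perfect square $t$, one can construct in $\mathrm{poly}(t)$ time a loopless multigraph $([t],E)$ of maximum degree at most $8$ such that all vectors $z_1,\dots,z_t$ satisfy*
$$\frac1t\sum_{u,v\in[t]}\|z_u-z_v\|_2^2\le3\sum_{uv\in E}\|z_u-z_v\|_2^2 .$$

**Reed–Solomon codes.** We need only unique decoding (Welch & Berlekamp, 1986).

**Fact 2.3.** *A polynomial over $\mathbb F_q$ of degree less than $D\le t/2$ can be recovered in $\mathrm{poly}(t,q)$ time from its values at $t$ distinct points, if at most $t/4$ of the values are wrong.*

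**Semidefinite programming.** Positive semidefinite matrices with identity diagonal blocks form a bounded convex set. Within its affine hull, this set contains the unit Frobenius ball around the identity. The ellipsoid method (Grötschel et al., 1988) therefore gives the following.

**Fact 2.4.** *Consider vectors $z_{u,a}$, for $u\in[t]$ and $a\in\mathbb F_q$, such that $(z_{u,a})_a$ is orthonormal for each $u$. Given a sum of $\mathrm{poly}(t,q)$ of their inner products, one can find in $\mathrm{poly}(t,q)$ time the Gram matrix of such a family that maximizes the sum to within additive error $1$.*

## 3 OUR RESULTS

### 3.1 HEAVY HITTERS

**Theorem 3.1.** *Fix $0<c\le1/2$ and $p\ge1$. For $d^{-1/2+c}\le\epsilon\le1$, there is an $\ell_2$ heavy-hitters sketch of dimension $O(\epsilon^{-2}\log d)$ that can be applied in $O(d)$ time and fails with probability at most $d^{-p}$. It can be decoded in time $O((\epsilon^{-1}\log d)^{C})$, where $C$ is an absolute constant.*

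This contains both heavy-hitters theorems for vectors in the source paper. Its Theorem 3.1 (restated as Theorem 4.2) has this range of $\epsilon$ and no decoding bound. Its main result, Theorem 4.4, has $\epsilon\ge d^{-0.2}$ and decoding time $\mathrm{poly}(\log d)\,\epsilon^{-O(p)}$. We do not revisit its results on tensors, moments or linear algebra.

For the first theorem, the source paper composes CountSketch with a Johnson–Lindenstrauss transform, estimates norms, and extracts coordinates by polarization. We estimate coordinates directly, using only pairwise independence and Markov's inequality. Facts 2.2–2.4 are not needed for this part.

For the second theorem, the source paper adds a majority vote and a search through linear systems to ExpanderSketch. ExpanderSketch itself combines a reduction to large $\epsilon$, a tree of sketches, a code, an expander, and recursive spectral partitioning with local search. Of all these we keep only the code and the expander, and add Lemma A.1. We do not obtain ExpanderSketch's tail guarantee or its $\epsilon^{-2}\mathrm{poly}(\log d)$ query time, neither of which the source theorem asserts. Constants are not optimized.

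### 3.2 ADDITIONAL RELATED WORK

The source paper supplies two ideas that we retain: hashing by $\mathbb F_2$-linear maps, and repeating a constant number of times an experiment with polynomially small failure probability. Lemma 4.2 adapts the mailman algorithm of Liberty & Zucker (2009), a relative of the Four Russians method. Alman & Yu (2020) also use linear structure over $\mathbb F_2$ to evaluate many sketches together, in order to speed up streaming updates.

Our blocks are a version of the partition point-query sketch of Larsen et al. (2016). Linking pieces of an encoded index along an expander is due to Gilbert et al. (2014) and is central to ExpanderSketch, which also resolves conflicts by keeping the largest estimate. Doron & Wootters (2022) approach heavy hitters in strict turnstile streams through list recovery. Fischer & Nakos (2025) give a simple and very fast sparse-recovery decoder with constant failure probability.

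Lemma A.1 concerns a unique game on an expander. Rounding a semidefinite program from one vertex of such a game goes back to Arora et al. (2008) and Makarychev & Makarychev (2010). Dinur et al. (2018) use these algorithms for list decoding. They remove solutions one at a time, with an error bound that grows exponentially in the alphabet size. Our alphabet is large, so we instead show that one near-optimal solution describes all good assignments simultaneously. The relaxation we use is the standard one for optimization over orthogonal matrices (Bandeira et al., 2016). Makarychev et al. (2015) recover planted clusters from optimal vector solutions in a related spirit.

## 4 HEAVY HITTERS AND APPLICATIONS

**Warm-up: one block.** A block is a CountSketch in which an index's counter is determined by a short label, while its sign depends on the whole index.

Let $B$ be the least power of two that is at least $300/\epsilon^2$. A *block* consists of a linear *label map* $\phi:\mathbb F_2^n\to\mathbb F_2^\ell$ and $R$ independent *tables*. Each table independently draws a uniformly random linear map $g:\mathbb F_2^\ell\to\mathbb F_2^{\log B}$ and a uniformly random $s\in\mathbb F_2^n$. It stores the $B$ counters
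$$y_b=\sum_{j:\ g(\phi(j))=b}\sigma(j)\,x_j,\qquad \sigma(j)=(-1)^{\langle s,j\rangle}.$$
The *score* of a label $w$ is the median of $|y_{g(w)}|$ over the tables. The *width* of the block is $\ell+R$. Different blocks always use independent tables.

**Lemma 4.1.** *Fix $\phi$, an index $i$ and a label $w$. Suppose the indices $j\ne i$ with $\phi(j)=w$ have mass at most $1/B$. Put $\tau=|x_i|$ if $\phi(i)=w$, and $\tau=0$ otherwise. Then the score of $w$ is within $\epsilon/3$ of $\tau$, except with probability $2^{-R}$.*

*Proof.* In one table, let $Z$ be $y_{g(w)}$, with the term $\sigma(i)x_i$ removed if $\phi(i)=w$. Then $|y_{g(w)}|$ is within $|Z|$ of $\tau$. We have $\mathrm E\,\sigma(j)\sigma(j')=0$ for $j\ne j'$, and distinct labels collide under $g$ with probability $1/B$. Hence
$$\mathrm E\,Z^2=\sum_{j\ne i:\ \phi(j)=w}x_j^2+\frac1B\sum_{j:\ \phi(j)\ne w}x_j^2\le\frac2B .$$
Markov's inequality gives $\Pr(|Z|>\epsilon/3)\le18/300<1/16$. Now apply (1). $\square$

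**Lemma 4.2.** *Blocks of total width $O(n)$, each of width at most $(1-c/2)n$, have $O(\epsilon^{-2}\log d)$ counters in all and can be computed in $O(d)$ time.*

*Proof.* There are $O(n)$ tables, hence $O(nB)$ counters, and $nB=o(d)$. Pack the blocks greedily into $O(1)$ groups, each of total width at most $(1-c/2)n$.

Fix a group, and let $\Lambda(j)$ list all labels $\phi(j)$ and all bits $\langle s,j\rangle$ that it uses. The map $\Lambda$ is linear and its values fit in a word. We tabulate it with one XOR per index, using $\Lambda(j+e_k)=\Lambda(j)+\Lambda(e_k)$ for the basis vectors $e_k$. One pass over $x$ then gives all the sums
$$X_\lambda=\sum_{j:\ \Lambda(j)=\lambda}x_j .$$
Each $\lambda$ determines a counter and a sign in every table of the group. Adding each $X_\lambda$ to those counters, with those signs, takes $d^{1-c/2}\,\mathrm{poly}(n)=o(d)$ time. $\square$

**Heavy hitters.** A constant number of wide blocks estimates every coordinate.

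**Proposition 4.3.** *There is a sketch of dimension $O(\epsilon^{-2}\log d)$, applicable in $O(d)$ time, that provides an estimate $a_i$ for any index $i$ in $\mathrm{poly}(n)$ time. Except with probability $d^{-p-1}$, every $a_i$ is within $\epsilon/3$ of $|x_i|$.*

*Proof.* Take $T=\lceil6(p+2)/c\rceil$ blocks with $\ell=\lfloor(1-c)n\rfloor$ and $R=\lfloor cn/2\rfloor$, whose label maps are independent uniformly random linear maps. Lemma 4.2 gives the size and time bounds. Let $a_i$ be the median, over the blocks, of the score of $\phi(i)$.

In one block, the other indices with label $\phi(i)$ have expected mass at most $2^{-\ell}$. Since $B=O(d^{1-2c})$, Markov's inequality and Lemma 4.1 show that the score errs by more than $\epsilon/3$ with probability at most
$$B2^{-\ell}+2^{-R}=O(d^{-c/2})\le d^{-c/3}/4 .$$
By (1), $a_i$ errs with probability at most $d^{-cT/6}\le d^{-p-2}$. Take a union bound over $i$. $\square$

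Given a set $L$ containing the heavy indices, output its $\lfloor9/\epsilon^2\rfloor$ members with the largest estimates, or all of $L$ if it is smaller. When the estimates are accurate, no heavy index is lost. Indeed, a heavy index has estimate at least $2\epsilon/3$, and every index $j$ with such an estimate has $|x_j|\ge\epsilon/3$. There are at most $9/\epsilon^2$ such indices.

Taking $L$ to be all $d$ indices proves Theorem 3.1 apart from its decoding time.

**Fast recovery.** It remains to find a short $L$.

**Proposition 4.4.** *There is a sketch of dimension $O(\epsilon^{-2}\log d)$, applicable in $O(d)$ time, from which one can compute a set $L$ that contains every heavy index except with probability $d^{-p-1}$. Computing $L$ takes $\mathrm{poly}(n/\epsilon)$ time, with an absolute exponent.*

The proof is in Appendix A, and the idea is as follows. Read each index as a polynomial, and give each vertex of an expander a random evaluation point. Each edge gets a narrow block, which labels an index by its values at the two endpoints. The scores tell us which value at one endpoint goes with which value at the other. The codeword of a heavy index obeys almost all these pairings, and one semidefinite program approximately finds every such word.

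**Proof of Theorem 3.1.** Stack the sketches of Propositions 4.3 and 4.4, compute $L$, and keep its members with the largest estimates as above. The failure probability is at most $2d^{-p-1}\le d^{-p}$. $\square$

Each table's random choices occupy $O(\log B)$ words, and the label maps occupy $O(n)$ words in all. The space bound therefore holds even if the description of $S$ is counted.

### 4.1 APPLICATION TO COMMUNICATION

The source paper's one-way protocol follows by linearity. With shared randomness, each server sketches its vector in $O(d)$ time and sends $O(\epsilon^{-2}\log d)$ numbers. After adding the messages, the coordinator finds the heavy hitters of the sum in $\mathrm{poly}(\log d/\epsilon)$ time.

## A FAST RECOVERY PROOFS

Take the graph of Fact 2.2 and orient its edges arbitrarily. Suppose each edge $e=uv$ carries a *partial matching* $M_e\subseteq\mathbb F_q\times\mathbb F_q$, meaning that no two of its pairs share a first entry or a second entry. A word $w\in\mathbb F_q^t$ *violates* $e$ if $(w_u,w_v)\notin M_e$.

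**Lemma A.1.** *Let $t\ge240$. In $\mathrm{poly}(t,q)$ time one can list $tq$ words such that every word violating at most $t/240$ edges differs from some listed word in at most $t/4$ positions.*

*Proof.* Use Fact 2.4 to maximize, to within $1$,
$$\Phi=\sum_{e=uv\in E}\ \sum_{(a,b)\in M_e}\langle z_{u,a},z_{v,b}\rangle .$$
For each $(u,a)$, list the word whose $v$th letter is a $b$ maximizing $\langle z_{u,a},z_{v,b}\rangle$.

Suppose $w$ violates $k\le t/240$ edges, and put
$$\Delta(u,v)=1-\langle z_{u,w_u},z_{v,w_v}\rangle=\tfrac12\|z_{u,w_u}-z_{v,w_v}\|_2^2\in[0,2].$$
Replace all $t$ vectors $z_{u,w_u}$ by a single new unit vector, orthogonal to all the old ones. The resulting family is still feasible. Since each $M_e$ is a partial matching, $\Phi$ changes as follows.

- On an edge $uv$ that $w$ does not violate, only the term $(w_u,w_v)$ changes. It increases by $\Delta(u,v)$.
- On a violated edge, at most two terms change. Each becomes $0$, so the loss is at most $2$.

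The total gain is at most $1$, so $\Delta$ sums to at most $2k+1$ over the unviolated edges. Including the violated edges gives
$$\sum_{uv\in E}\Delta(u,v)\le4k+1\le t/48 .$$
By Fact 2.2, some $u$ has $\sum_v\Delta(u,v)\le t/16$. Thus $\langle z_{u,w_u},z_{v,w_v}\rangle>3/4$ for all but at most $t/4$ vertices $v$. A unit vector cannot have inner product above $3/4$ with two orthonormal vectors. So at each such $v$, the word listed for $(u,w_u)$ has the letter $w_v$. $\square$

**Proof of Proposition 4.4.**

*The sketch.* Let $q$ be the least power of two that is at least $B^2n^6$. If $q>d^{1/8}$, let $L$ consist of all $d<q^8=\mathrm{poly}(n/\epsilon)$ indices. Otherwise put $D=\lceil n/\log q\rceil$, and let $t$ be the least perfect square that is at least $14400(p+2)D$. Then $t\log q=O(n)$. A representation of $\mathbb F_q$ can be found by exhaustive search in $q^2\mathrm{poly}(n)=o(d)$ time.

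Pad the bits of an index $j$ with zeros and cut them into $D$ elements of $\mathbb F_q$. These are the coefficients of a polynomial $f_j$ of degree less than $D$. Fix $t$ disjoint subsets of $\mathbb F_q$ of size $\lfloor q/t\rfloor$, and draw $\alpha_u$ uniformly from the $u$th, independently. For $i\ne j$, the polynomial $f_i-f_j$ has fewer than $D$ roots, so
$$\Pr\big(f_i(\alpha_u)=f_j(\alpha_u)\big)\le 2Dt/q\le t^2/q.\tag{2}$$

For each of the at most $4t$ edges $e=uv$, take a block with $\ell=R=2\log q$ and the $\mathbb F_2$-linear label map
$$\phi_e(j)=\big(f_j(\alpha_u),\,f_j(\alpha_v)\big).$$
Each block has width $4\log q\le n/2$, and the total width is $O(n)$. Lemma 4.2 gives the size and time bounds.

*The decoder.* Arrange the scores of block $e$ in a $q\times q$ array. Let $M_e$ consist of the labels whose score is strictly larger than every other score in their row and column. This is a partial matching. Run Lemma A.1, decode each listed word by Fact 2.3, and put $j$ in $L$ whenever the result is $f_j$. This takes $\mathrm{poly}(t,q)=\mathrm{poly}(n/\epsilon)$ time.

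*Correctness.* Fix a heavy index $i$, and call an edge $e$ *bad* if $\phi_e(i)\notin M_e$. These are the edges violated by the word $(f_i(\alpha_u))_{u\in[t]}$. So $i\in L$ whenever at most $t/240$ edges are bad.

Consider the $2q-1$ labels in the row and column of $\phi_e(i)$. By (2), the indices $j\ne i$ with these labels have expected mass at most $2t^2/q$. If that mass is at most $1/B$, then Lemma 4.1 applies to each of these labels. When all its conclusions hold, $\phi_e(i)$ scores at least $2\epsilon/3$ and the others score at most $\epsilon/3$, so $e$ is not bad. Since $t=O(n)$,
$$\Pr(e\text{ is bad})\le\frac{2Bt^2}{q}+2q\cdot2^{-R}\le\frac{Bn^3}{q}\le q^{-1/2}.$$

Whether $uv$ is bad depends only on $\alpha_u$, $\alpha_v$ and the tables of that edge. Vertex-disjoint edges are therefore bad independently. Each edge meets at most $15$ edges, counting itself. Hence any set of more than $t/240$ edges contains $r=\lceil t/3600\rceil$ vertex-disjoint ones. The probability that more than $t/240$ edges are bad is thus at most
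$$\binom{4t}{r}q^{-r/2}\le\Big(\frac{43200}{\sqrt q}\Big)^{r}\le q^{-r/4}\le q^{-(p+2)D}\le d^{-p-2}.$$
A union bound over the heavy indices finishes the proof. $\square$

## REFERENCES

J. Alman and H. Yu. Faster update time for turnstile streaming algorithms. *SODA*, 2020. arXiv:1911.01351.

Anonymous. Sketching faster than dimension times update time. Manuscript, n.d.

S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani and N. Vishnoi. Unique games on expanding constraint graphs are easy. *STOC*, 2008.

A. Bandeira, C. Kennedy and A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Mathematical Programming*, 2016.

M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

I. Dinur, P. Harsha, T. Kaufman, I. Livni Navon and A. Ta-Shma. List decoding with double samplers. arXiv:1808.00425, 2018.

D. Doron and M. Wootters. High-probability list-recovery, and applications to heavy hitters. *ICALP*, 2022.

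N. Fischer and V. Nakos. $\ell_2/\ell_2$ sparse recovery via weighted hypergraph peeling. arXiv:2510.20361, 2025.

A. Gilbert, Y. Li, E. Porat and M. Strauss. For-all sparse recovery in near-optimal time. *ICALP*, 2014. arXiv:1402.1726.

M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 2006.

K. G. Larsen, J. Nelson, H. L. Nguyen and M. Thorup. Heavy hitters via cluster-preserving clustering. *FOCS*, 2016. arXiv:1604.01357.

E. Liberty and S. Zucker. The mailman algorithm: a note on matrix–vector multiplication. *Information Processing Letters*, 2009.

K. Makarychev and Y. Makarychev. How to play unique games on expanders. *WAOA*, 2010. arXiv:0903.0367.

K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Correlation clustering with noisy partial information. *COLT*, 2015. arXiv:1406.5667.

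L. Welch and E. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
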